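# CONVERGENCE RATES FOR PARAMETER IDENTIFICATION IN POLYHEDRAL VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to the base of an exponential, the worst-case Hölder exponent of regularized output least squares for a class of finite-dimensional vector variational and quasi-variational inequalities. Each of the $m$ criteria is Lipschitz continuous and affine in its own parameter. The constraints and the penalties are polyhedral, and the exact parameter of least penalty is assumed to be unique. If the penalties are added, the error at noise level $\delta$ is $O(\delta^{1/4^m})$, whatever the dimensions of the state and the parameters. For every $m\ge5$, we construct a strongly monotone problem whose error is at least $c\,\delta^{1/(2^{\lceil m/4\rceil}-1)}$ for every regularization parameter. For two criteria, the worst-case exponent in the class is exactly $1/2$. Taking the maximum of the penalties instead of their sum gives the rate $O(\delta)$ for all $m$.

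**Keywords.** Inverse problem, vector variational inequality, regularization, convergence rate, sum of ratios.

**2020 Mathematics Subject Classification.** 49J40, 65J20, 90C29, 90C32.

## 1. INTRODUCTION

Regularized output least squares is a standard way to recover the coefficients of a variational or quasi-variational inequality from a measured solution, see [7, 13, 16]. Hebestreit, Khan and Tammer [9] extended this approach to vector problems and proved that the regularized functional has a minimizer. In their application to portfolio selection, each criterion carries its own parameter, and the regularizer is the sum of the norms of these parameters. We ask how far existence can be strengthened to a convergence rate for problems of this structure.

We first fix the setting. Let $C\subseteq\mathbb R^n$ and $A=A_1\times\dots\times A_m$ be polytopes. For $a=(a_1,\dots,a_m)\in A$ and $x\in C$, let $F(a,x)$ be the matrix with rows $F_i(a_i,x)$. The vector variational inequality asks for $x\in C$ with

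$$F(a,x)(y-x)\notin-\operatorname{int}\mathbb R^m_{\ge},\quad\text{for every }y\in C.\tag{1.1}$$

Given $E:C\rightrightarrows C$, the vector quasi-variational inequality asks for $x\in E(x)$ with

$$F(a,x)(y-x)\notin-\operatorname{int}\mathbb R^m_{\ge},\quad\text{for every }y\in E(x).\tag{1.2}$$

We write $\mathcal S(a)$ for the solution set. For a measurement $z_\delta$ within distance $\delta$ of the exact datum $z$, the method of [9] minimizes

$$J_\kappa(a):=\min_{x\in\mathcal S(a)}\tfrac12\|x-z_\delta\|^2+\kappa R(a)\tag{1.3}$$

over $A$, where $\kappa>0$. We compare the regularizers

$$R_+(a):=\sum_{i=1}^mR_i(a_i)\qquad\text{and}\qquad R_\infty(a):=\max_{1\le i\le m}R_i(a_i).$$

The $R_i$ are polyhedral, for instance $\ell^1$-norms or discrete total variations. The error is the distance to the $R$-minimizing solution $a^\dagger$, which minimizes $R$ among all $a\in A$ with $z\in\mathcal S(a)$.

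Our assumptions are (A1)–(A4) in Section 3. They require polyhedral constraints, Lipschitz mappings $F_i$ that are affine in $a_i$, and uniqueness of $a^\dagger$. Let $\gamma_m$ be the supremum of all $\gamma$ such that every problem of this class with $m$ criteria and $R=R_+$ admits a rule $\kappa=\kappa(\delta,z_\delta)$ with error $O(\delta^\gamma)$. The implied constant may depend on the problem. We prove that $\gamma_2=1/2$ and

$$\frac1{4^m}\le\gamma_m\le\frac1{2^{\lceil m/4\rceil}-1},\quad\text{for every }m\ge5.\tag{1.4}$$

The slow example is a multi-objective location problem with $F_i(a_i,x)=x-q_i(a_i)$, one real parameter per criterion, and $R=\|\cdot\|_1$. On the same example, the regularizer $\|\cdot\|_\infty$ recovers the same $a^\dagger$ with error $O(\delta)$.

Rates for Tikhonov regularization with single-valued forward maps are classical [4]. Linear rates for $\ell^1$-regularization of linear equations are characterized in [6], and we pass from a growth inequality to a rate in the manner of [12]. Hölder stability of finite-dimensional analytic inverse problems is deduced from uniqueness in [2]. Effective Łojasiewicz inequalities [1, 8, 14], applied directly to (1.3), give exponents that deteriorate with the number of unknowns. To our knowledge, neither bound in (1.4) was known.

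We remove the dependence on the dimensions by a substitution of Charnes–Cooper type [3], which leaves a sum of $m$ linear ratios. Such sums are known to be hard to minimize [5]. We bound their growth through the degree of a critical curve, an idea found in [8]. Repeated squaring is a standard source of large Łojasiewicz exponents, compare [14]. The difficulty here is that the constraints are linear after the substitution, so they cannot impose a squaring relation. Identity (2.1) below makes the regularizer impose it.

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** The Euclidean norm is $\|\cdot\|$, the unit vectors are $e_i$, and $\mathbf 1:=(1,\dots,1)$. We put $\Delta:=\{\xi\in\mathbb R^m_\ge\mid\sum_i\xi_i=1\}$. A polytope is a non-empty bounded polyhedron, and a polyhedral function is a maximum of finitely many affine functions. The symbol $\lesssim$ denotes an inequality up to a constant factor. Finally,

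$$N_1:=1,\qquad N_2:=2,\qquad N_m:=4^m\quad\text{for }m\ge3.$$

**2.2. Preliminaries.** We use two known results.

**Lemma 2.1** ([11]). *For every matrix $G$ there is $M>0$ such that $\operatorname{dist}(w,\{v\mid Gv\le h\})\le M\|(Gw-h)_+\|$ for all $w$ and all $h$ for which this polyhedron is non-empty.*

The degree of a complex affine algebraic set means the sum of the degrees of its irreducible components.

**Lemma 2.2** ([10]). *The degree of an intersection or a product of algebraic sets is at most the product of their degrees. Passing to the Zariski closure of a linear image does not increase the degree.*

The next lemma limits the flatness of a sum of ratios.

**Lemma 2.3.** *Let $P\subseteq\mathbb R^m_>\times\mathbb R^m$ be a polytope with points $(\xi,r)$. Put $\tau_i:=r_i/\xi_i$ and $\sigma:=\sum_i\tau_i$. Assume that $\sigma\ge0$ on $P$, with equality only where $\tau=0$. Then $\|\tau\|^{N_m}\lesssim\sigma$ on $P$.*

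*Proof.* The case $m=1$ is trivial. By symmetry, it suffices to estimate $\tau_1$. For $t\ne0$ in the range of $\tau_1$, let $\mu(t)>0$ be the minimum of $\sigma$ on $P\cap\{\tau_1=t\}$. By compactness, we only need $|t|^{N_m}\lesssim\mu(t)$ for small $t$.

(I). It is enough to find finitely many non-zero polynomials $H$ of degree at most $N_m$ such that, for all but finitely many $t$, one of them vanishes at $(t,\mu(t))$. Indeed, since $\mu(t)>0$, we may divide $H$ by a power of its second variable and assume $H(\cdot,0)\not\equiv0$. For small $t$, we then obtain

$$|t|^{N_m}\lesssim|H(t,0)|=|H(t,0)-H(t,\mu(t))|\lesssim\mu(t).$$

We discard the values of $\tau_1$ at the vertices of $P$. For the remaining $t$, the function $\tau_1$ is non-constant on every face that meets $\{\tau_1=t\}$.

(II). Let $m=2$. The ratio $\tau_2$ attains its minimum over $P\cap\{r_1=t\xi_1\}$ at a vertex of this slice, hence on an edge of $P$. Along an edge, $\xi_1\xi_2$, $r_1\xi_2$, $\xi_1r_2$ and $r_1r_2$ are polynomials of degree at most two in one variable, so they are linearly dependent. Thus $1,\tau_1,\tau_2,\tau_1\tau_2$ are linearly dependent there. Substituting $\tau_2=\sigma-\tau_1$ gives $H$.

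(III). Let $m\ge3$. A minimizer on the slice lies in the relative interior of a face. Let $U$ be the affine hull of this face and $U_0$ its direction space. A non-constant ratio of affine functions has no critical point, so the Lagrange multiplier rule applies to the constraint $\tau_1=t$ on $U$. It gives $\eta_1\in\mathbb R$ such that

$$\sum_{i=1}^m(\eta_i\,dr_i-\zeta_i\,d\xi_i)=0\quad\text{on }U_0,$$

where $\eta_i:=1/\xi_i$ for $i\ge2$ and $\zeta_i:=\eta_i\tau_i$ for all $i$. This is a linear condition on $(\eta,\zeta)$.

Let $W\subseteq\mathbb C^{5m}$ be defined by this condition, by the complexified condition $(\xi,r)\in U$, and by

$$r_i=\xi_i\tau_i,\quad\zeta_i=\eta_i\tau_i\quad(i\ge1),\qquad\xi_i\eta_i=1\quad(i\ge2).$$

Then $W$ is an affine section of a product of $m$ subsets of $\mathbb C^5$. The first factor is defined by two quadrics and has degree at most four. Each other factor is the surface

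$$\{(\xi,\ \xi\tau,\ \tau,\ 1/\xi,\ \tau/\xi)\mid\xi\ne0,\ \tau\in\mathbb C\}.$$

On it, two generic affine equations become $\alpha_j(\xi)+\tau\beta_j(\xi)=0$, $j=1,2$, with generic quadratics $\alpha_j,\beta_j$. The equation $\alpha_1\beta_2=\alpha_2\beta_1$ has at most four roots, and each root determines $\tau$. Hence this surface also has degree at most four, and $\deg W\le4^m$.

Every tangent vector to a component of $W$ satisfies

$$0=\sum_i(\eta_i\,dr_i-\zeta_i\,d\xi_i)=\sum_i\xi_i\eta_i\,d\tau_i=d\sigma+(\xi_1\eta_1-1)\,d\tau_1.$$

The linear map $(\tau_1,\sigma)$ therefore has rank at most one on each component. The Zariski closure of its image in $\mathbb C^2$ has dimension at most one and, by Lemma 2.2, degree at most $4^m$. It lies in the zero set of a non-zero polynomial $H$ of degree at most $4^m$. Since $P$ has finitely many faces, part (I) applies. $\square$

To construct a very flat sum of ratios, we use the identity

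$$Q(u,v):=\frac{(u+v)(uv-1)^2}{(u^2-1)(1-v^2)}=-(u+v)+\frac{u-v}2\left(\frac1{u-1}-\frac1{u+1}+\frac1{1-v}+\frac1{1+v}\right).\tag{2.1}$$

It follows from $(uv-1)^2=(u-v)^2-(u^2-1)(1-v^2)$. Near $(2,\frac12)$, all denominators are positive, and $Q$ is non-negative and vanishes exactly on the hyperbola $uv=1$. For $k\ge1$ and $s\in\mathbb R^k$ near $0$, put $s_{k+1}:=0$ and

$$u_j:=2+s_j,\qquad v_j:=\frac{2-s_j+s_{j+1}}4,\qquad\varphi(s):=\sum_{j=1}^kQ(u_j,v_j).\tag{2.2}$$

**Lemma 2.4.** *Let $\nu:=2^{k+1}$. On a neighborhood of $0$, the function $\varphi$ is non-negative, vanishes exactly at $0$, and satisfies*

$$|\partial_1\varphi(s)|\lesssim\|s\|\,\|\nabla\varphi(s)\|+\|s\|^{\nu-1}.\tag{2.3}$$

*Proof.* We have $4(u_jv_j-1)=(2+s_j)s_{j+1}-s_j^2$. With $g(t):=t^2/(2+t)$, this gives

$$\varphi(s)=\sum_{j=1}^kw_j(s)\big(s_{j+1}-g(s_j)\big)^2,$$

where the $w_j$ are analytic and positive near $0$. Since $s_{k+1}=0$, backward induction shows that $0$ is the only zero.

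Write $s=(t,s')$, with $s'$ absent if $k=1$. The Hessian at $0$ is positive definite in $s'$, and its mixed entries vanish. Thus $\varphi(t,\cdot)$ is uniformly strongly convex near $0$. Its minimizer $\theta(t)$ is analytic by the implicit function theorem, with $\theta(0)=0$ and $\|s'-\theta(t)\|\lesssim\|\nabla\varphi(s)\|$.

Put $\psi(t):=\varphi(t,\theta(t))$. Choosing $s_{j+1}=g(s_j)$ for $j<k$ leaves only the last square, so $0\le\psi(t)\lesssim|t|^\nu$. By analyticity, $|\psi'(t)|\lesssim|t|^{\nu-1}$. Finally, $\psi'(t)=\partial_1\varphi(t,\theta(t))$, and the mixed second derivatives are $O(\|s\|)$ on the segment from $(t,\theta(t))$ to $s$. This proves (2.3). $\square$

## 3. CONVERGENCE RATES FOR THE INVERSE PROBLEM

We work under the following assumptions.

- (A1) $C\subseteq\mathbb R^n$ is a polytope. For every $x\in C$, the set $E(x)=\{y\mid Gy\le h(x)\}$ is a non-empty subset of $C$. The matrix $G$ is fixed and $h$ is continuous.
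- (A2) Each $A_i\subseteq\mathbb R^{p_i}$ is a polytope. Each $F_i:A_i\times C\to\mathbb R^n$ is Lipschitz continuous and affine in its first argument.
- (A3) Each $R_i:\mathbb R^{p_i}\to\mathbb R$ is polyhedral, and $R$ is $R_+$ or $R_\infty$.
- (A4) $R$ has exactly one minimizer $a^\dagger$ on $\{a\in A\mid z\in\mathcal S(a)\}$.

Problem (1.1) is the case $E\equiv C$. For $x\in E(x)$, let $\mathcal N(x)$ be the convex cone generated by the rows of $G$ that are active at $x$. Separation gives the usual scalarization formula, compare [15]:

$$x\in\mathcal S(a)\iff x\in E(x)\ \text{ and }\ -\sum_i\xi_iF_i(a_i,x)\in\mathcal N(x)\ \text{ for some }\xi\in\Delta.\tag{3.1}$$

Inactive constraints remain inactive nearby, so $\mathcal N(x')\subseteq\mathcal N(x)$ for $x'\in E(x')$ close to $x$. Hence $\mathcal S$ has a compact graph. By Lemma 2.1, $E$ is Hausdorff continuous. The map that sends $x$ to the projection of $x-F_1(a_1,x)$ onto $E(x)$ therefore has a fixed point by Brouwer's theorem, and this point belongs to $\mathcal S(a)$. Thus (1.3) is well-defined and has a minimizer.

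**3.1. Upper bounds for the error.** No monotonicity is needed in the following result.

**Theorem 3.1.** *Assume (A1)–(A4). Put $N:=N_m$ if $R=R_+$, and $N:=1$ if $R=R_\infty$. Then there are $c,M>0$ such that, whenever $\|z_\delta-z\|\le\delta$ and $\kappa>0$, every minimizer $a$ of (1.3) satisfies*

$$c\|a-a^\dagger\|^N\le\frac{(\delta+M\kappa)^2}{2\kappa}.$$

*In particular, $\kappa=\delta$ gives $\|a-a^\dagger\|=O(\delta^{1/N})$.*

*Proof.* After a translation and the subtraction of constants, $a^\dagger=0$ and $R(0)=0$. If $R=R_+$, we also arrange $R_i(0)=0$ for all $i$. Define

$$\rho(a,\xi):=\operatorname{dist}\Big(-\sum_i\xi_iF_i(a_i,z),\ \mathcal N(z)\Big),$$

and call $(a,\xi)$ exact if $\rho(a,\xi)=0$. In parts (I)–(III) we find $c,M_0>0$ with

$$c\|a\|^N\le R(a)+M_0\rho(a,\xi),\quad\text{for every }(a,\xi)\in A\times\Delta.\tag{3.2}$$

By compactness, it suffices to work near a fixed $(\bar a,\bar\xi)$. If this pair is not exact, a large $M_0$ suffices. If it is exact and $\bar a\ne0$, then $R(\bar a)>0$, and a small $c$ suffices. We therefore consider an exact pair $(0,\bar\xi)$ and put $I:=\{i\mid\bar\xi_i>0\}$.

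(I). We first remove the parameters of the criteria with weight zero. For $i\notin I$, changing $a_i$ alone preserves exactness at $\bar\xi$. By (A4), $0$ is then the only point of $A_i$ with $R_i\le0$. Lemma 2.1 gives $\|a_i\|\lesssim R_i(a_i)$ for $a_i\in A_i\setminus\{0\}$.

Let $a'$ arise from $a$ by setting these blocks to zero, and suppose $a'\ne a$. Then

$$R(a)\ge\vartheta R(a')+c_1\|a-a'\|,\qquad\rho(a,\xi)\ge\rho(a',\xi)-M_1\|a-a'\|\max_{i\notin I}\xi_i,$$

with constants $c_1,M_1>0$, where $\vartheta=1$ for $R_+$ and $\vartheta=\frac12$ for $R_\infty$. For any fixed $M_0$ and $\xi$ close enough to $\bar\xi$, it follows that

$$R(a)+M_0\rho(a,\xi)\ge\vartheta\big(R(a')+M_0\rho(a',\xi)\big)+\tfrac{c_1}2\|a-a'\|.$$

Hence we may assume $a_i=0$ for $i\notin I$.

(II). Restrict the weights by $\xi_i\ge\bar\xi_i/2$, and put $b_i:=\xi_ia_i$ for $i\in I$. The map $(a,\xi)\mapsto(b,\xi)$ is bi-Lipschitz onto a polytope, because $b_i\in\xi_iA_i$ is a system of linear inequalities. Moreover, $\sum_i\xi_iF_i(a_i,z)$ is linear in $(b,\xi)$. The exact pairs thus form a polytope $P$ in these coordinates.

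By Lemma 2.1, every pair under consideration lies within distance $\lesssim\rho(a,\xi)$ of an exact pair. Since $R$ and $\|\cdot\|^N$ are Lipschitz on $A$, it remains to prove $\|a\|^N\lesssim R(a)$ on $P$.

(III). For $i\in I$, the function $r_i(b,\xi):=\xi_iR_i(b_i/\xi_i)$ is a maximum of finitely many linear forms.

Let $R=R_\infty$. The polytope $P\cap\{r_i\le0\text{ for }i\in I\}$ contains $(0,\bar\xi)$ and, by (A4), lies in $\{b=0\}$. As $R\ge0$ on $P$, Lemma 2.1 yields

$$\|a\|\lesssim\|b\|\lesssim\max_{i\in I}(r_i)_+\lesssim R(a).$$

Let $R=R_+$. Divide $P$ into finitely many polytopes $P'$ on which all $r_i$ are linear, and put $\tau_i:=r_i/\xi_i=R_i(a_i)$. By (A4), $\sum_{i\in I}\tau_i=R(a)\ge0$ on $P'$, and equality forces $b=0$ and $\tau=0$. Applying Lemma 2.3 to the image of $P'$ in the variables $(\xi_i,r_i)_{i\in I}$ gives $\|\tau\|^{N_m}\lesssim R(a)$.

We also have $\|b\|\lesssim\|r\|$ on $P'$. If $P'\cap\{r=0\}$ is non-empty, this follows from Lemma 2.1, since $b$ vanishes on that set. Otherwise it follows from compactness. Thus $\|a\|\lesssim\|\tau\|$, and (3.2) is proved.

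(IV). For $x\in\mathcal S(a)$ close to $z$, formula (3.1) and $\mathcal N(x)\subseteq\mathcal N(z)$ give $\min_\xi\rho(a,\xi)\lesssim\|x-z\|$. For all other $x\in\mathcal S(a)$, this holds because $\rho$ is bounded. Consequently,

$$c\|a\|^N\le R(a)+M\operatorname{dist}(z,\mathcal S(a)),\quad\text{for every }a\in A.$$

Let $a$ minimize $J_\kappa$ and put $D:=\operatorname{dist}(z_\delta,\mathcal S(a))$. From $J_\kappa(a)\le J_\kappa(0)\le\delta^2/2$, we conclude

$$c\|a\|^N\le\frac{\delta^2-D^2}{2\kappa}+M(D+\delta)\le\frac{(\delta+M\kappa)^2}{2\kappa}.\qquad\square$$

**3.2. Lower bounds for the error.** The next theorem is our main result. It holds for all $\kappa$ simultaneously, so it also covers a posteriori rules and rules that know $a^\dagger$.

**Theorem 3.2.** *Let $m\ge5$ and $\nu:=2^{\lceil m/4\rceil}$. There are $\eta\in(0,1)$, affine maps $q_i:\mathbb R\to\mathbb R^{2m}$ and a cube $C\subseteq\mathbb R^{2m}$ such that problem (1.1) with*

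$$F_i(a_i,x):=x-q_i(a_i),\qquad A:=[1-\eta,1+\eta]^m,\qquad z:=0$$

*has the following properties.*

(i) *Assumptions (A1)–(A4) hold with $a^\dagger=\mathbf 1$, both for $R=\|\cdot\|_1$ and for $R=\|\cdot\|_\infty$.*

(ii) *Let $R=\|\cdot\|_1$ and $z_\delta:=-\delta e_1$. There are $c,\delta_0>0$ such that, for all $\delta\in(0,\delta_0)$ and all $\kappa>0$, every minimizer $a$ of (1.3) satisfies*

$$\|a-a^\dagger\|\ge c\,\delta^{1/(\nu-1)}.$$

*Proof.* Put $k:=\lceil m/4\rceil-1$, so that $m\ge4k+1$ and $\nu=2^{k+1}$. The proof has four parts.

(I). We construct the problem. By (2.1) and (2.2),

$$\varphi(s)=\sum_{i=1}^m\frac{n_i(s)}{d_i(s)}$$

with affine $n_i$ and $d_i$, chosen as follows. We take $d_1=1$ and $n_1=-\sum_j(u_j+v_j)$. For each $j$, we take the denominators $u_j-1$, $u_j+1$, $1-v_j$ and $1+v_j$, with the numerators $\pm(u_j-v_j)/2$ from (2.1). The remaining $m-4k-1$ ratios are $0/1$. All $d_i(0)$ are positive. Define

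$$T(s):=\sum_id_i(s)=m+2k+2\sum_js_j,\qquad\xi(s):=\frac{d(s)}{T(s)},\qquad\xi^\dagger:=\xi(0).$$

Let $V\subseteq\mathbb R^m$ be the span of the vectors $d(s)$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The $d_i$ span the space of affine functions of $s$. Hence $\dim V=k+1$, and $s\mapsto\xi(s)$ is a chart of $V\cap\{\sum_i\xi_i=1\}$ near $\xi^\dagger$. For the same reason, there are linear forms $\ell_i$ on $\mathbb R^m$ with

$$\ell_i(d(s))=d_i(s)+n_i(s)-\frac{n_i(0)}{d_i(0)}\,d_i(s).$$

Since $\varphi(0)=0$, the function $\Phi(\xi):=\sum_i\ell_i(\xi)/\xi_i$ satisfies

$$\Phi(\xi(s))=m+\varphi(s).\tag{3.3}$$

Let $\lambda_1:=1$ and $\lambda_i:=\lambda$ for $i\ge2$. The number $\lambda\ge1$ is chosen in part (IV), and all implied constants are independent of it. Put

$$x(a,\xi):=\Big(\big(\lambda_i(\xi_ia_i-\ell_i(\xi))\big)_{i=1}^m,\ \lambda\Pi\xi\Big),\qquad q_i(a_i):=x(a,e_i).$$

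The vector $q_i$ depends only on $a_i$, and $x(a,\xi)=\sum_i\xi_iq_i(a_i)$. Choose a cube $C$ containing all $q_i([1-\eta,1+\eta])$. Then (3.1) gives $\mathcal S(a)=\{x(a,\xi)\mid\xi\in\Delta\}$.

(II). We prove (i). First, the linear map $x(\mathbf 1,\cdot)$ has kernel $\mathbb R\xi^\dagger$. Indeed, its kernel consists of the $\xi\in V$ with $\ell_i(\xi)=\xi_i$ for all $i$, and it contains $\xi^\dagger$. For the two denominators $u_j-1$ and $u_j+1$, the functions $\ell_i(d(s))-d_i(s)$ add up to

$$-\tfrac34(u_j-1)+\tfrac14(u_j+1)=-\tfrac12s_j.$$

The equations thus impose $k$ independent conditions on $V$, which proves the claim. It follows that

$$\|\xi-\xi^\dagger\|\lesssim\|a-\mathbf 1\|+\|x(a,\xi)\|,\quad\text{for every }\xi\in\Delta.\tag{3.4}$$

The constant obtained for $\lambda=1$ works for all $\lambda\ge1$.

Take $\eta$ small, and suppose $x(a,\xi)=0$ with $a\in A$ and $\xi\in\Delta$. Then $\xi\in V$, and (3.4) shows that $\xi=\xi(s)$ with $s$ in the neighborhood from Lemma 2.4. Since $a_i=\ell_i(\xi)/\xi_i$, formula (3.3) gives

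$$m\|a\|_\infty\ge\|a\|_1=m+\varphi(s)\ge m.$$

Equality in the last step forces $s=0$ and $a=\mathbf 1$. This proves (i).

(III). Let $a$ minimize $J_\kappa$, and let $x=x(a,\xi)$ attain the inner minimum. Then $(a,\xi)$ minimizes

$$\tfrac12\|x(a,\xi)-z_\delta\|^2+\kappa\sum_ia_i$$

over $A\times\Delta$. Put $\varepsilon:=\|a-\mathbf 1\|$. We may assume $\varepsilon,\delta\le\varepsilon_0$ for a small $\varepsilon_0<\eta$ depending only on $m$, because (ii) is immediate when $\varepsilon>\varepsilon_0$. Differentiation with respect to $a_i$ gives

$$\lambda_i\xi_i\,(x-z_\delta)_i=-\kappa,\quad i=1,\dots,m.\tag{3.5}$$

In particular, all $\xi_i$ are positive, and $\kappa\le D:=\|x-z_\delta\|$. Comparison with $(\mathbf 1,\xi^\dagger)$ yields

$$D^2\le\delta^2+2\sqrt m\,\kappa\varepsilon\le\delta^2+2\sqrt m\,D\varepsilon.$$

Thus $D\le\delta+2\sqrt m\,\varepsilon$. Together with (3.4), this gives

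$$\kappa+\|\xi-\xi^\dagger\|\lesssim\delta+\varepsilon.\tag{3.6}$$

(IV). Differentiate with respect to $\xi$ in a direction $w$ with $\sum_iw_i=0$. Using (3.5), we obtain

$$\sum_i\frac{\ell_i(w)-a_iw_i}{\xi_i}+\frac{\lambda^2}{\kappa}\langle\Pi\xi,w\rangle=0.\tag{3.7}$$

First take $w=\Pi\xi-\langle\mathbf 1,\Pi\xi\rangle\xi^\dagger$. Then $\|w\|\lesssim\|\Pi\xi\|$ and $\langle\Pi\xi,w\rangle=\|\Pi\xi\|^2$. The $\xi_i$ are bounded away from zero by (3.6), so (3.7) gives $\|w\|\lesssim\kappa/\lambda^2$. The point $\xi-w$ lies in $V$ and has coordinate sum one. It therefore equals $\xi(s)$ for some $s$, where

$$\|\xi-\xi(s)\|\lesssim\kappa/\lambda^2,\qquad\|s\|\lesssim\delta+\varepsilon.\tag{3.8}$$

Next take $w=\partial_j\xi(s)\in V$. The last term of (3.7) vanishes. Inserting $\ell_i(\xi)=\xi_ia_i-x_i/\lambda_i$ into the derivative of $\Phi$, and then using (3.7) and (3.5), we find

$$\Phi'(\xi)w=\sum_i\frac{x_iw_i}{\lambda_i\xi_i^2}=-\frac{w_1}{\xi_1^2}\Big(\delta+\frac\kappa{\xi_1}\Big)+O(\kappa/\lambda^2).$$

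Since $\xi_1(s)=1/T(s)$, we have $w_1=-2\xi_1(s)^2$. By (3.3) and (3.8),

$$\partial_j\varphi(s)=2\,\frac{\xi_1(s)^2}{\xi_1^2}\Big(\delta+\frac\kappa{\xi_1}\Big)+O(\kappa/\lambda^2),\quad j=1,\dots,k.$$

The contributions of the noise and of the regularization have the same sign. For small $\varepsilon_0$, the factor in front of the parentheses lies in $[\frac32,3]$. Now fix $\lambda$ so large that the error term is at most $\kappa/2$ in absolute value. Then $\partial_1\varphi(s)\ge\delta+\kappa$ and $\|\nabla\varphi(s)\|\lesssim\delta+\kappa$. Lemma 2.4 gives

$$\delta+\kappa\lesssim\|s\|(\delta+\kappa)+\|s\|^{\nu-1}.$$

For small $\varepsilon_0$, the first term on the right can be absorbed. By (3.8), we arrive at $\delta^{1/(\nu-1)}\lesssim\delta+\varepsilon$. Since $\nu\ge4$, this proves (ii) for small $\delta$. $\square$

**Remark 3.1.** The mapping in Theorem 3.2 is strongly monotone, since

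$$(F(a,x)-F(a,y))(x-y)=\|x-y\|^2\,\mathbf 1.$$

The example satisfies the hypotheses of both Theorem 3.1 and Theorem 3.2 of [9]. By part (i) and our Theorem 3.1, replacing $\|\cdot\|_1$ by $\|\cdot\|_\infty$ keeps the limit $a^\dagger$ and improves the error to $O(\delta)$.

For two criteria, the exponent of Theorem 3.1 is optimal under (A1)–(A4). The following example is not monotone.

**Theorem 3.3.** *There is a problem (1.1) with $m=2$ and $R=\|\cdot\|_1$ that satisfies (A1)–(A4) and has the following property. For each $\delta\in(0,\frac12]$, there is $z_\delta$ with $\|z_\delta-z\|=\delta$ such that, for all $\kappa>0$, every minimizer $a$ of (1.3) satisfies $\|a-a^\dagger\|\ge\sqrt\delta/4$.*

*Proof.* Let $C:=[-1,1]^3$, $A:=[\frac12,2]^2$, $z:=0$, $z_\delta:=\delta e_3$, and

$$F_1:=\big(a_1+x_3,\ -1,\ -x_3(1+\tfrac12\sqrt{|x_3|})\big),\qquad F_2:=(-1,\ a_2,\ x_3).$$

By (3.1), an interior point $x$ of $C$ belongs to $\mathcal S(a)$ if and only if, for some $\tau>0$,

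$$a=(\tau-x_3,\ 1/\tau),\qquad x_3\big(\tau-1-\tfrac12\sqrt{|x_3|}\big)=0.$$

In that case $R(a)=2+(\tau-1)^2/\tau-x_3$. Thus (A4) holds with $a^\dagger=(1,1)$. Moreover, for $t\in(0,\frac12]$, the point $te_3$ is a solution for some parameter in $A$ with $R\le2-3t/4$.

Let $a$ minimize $J_\kappa$, and let $x\in\mathcal S(a)$ be nearest to $z_\delta$. If $x$ is on the boundary of $C$, it is farther from $z_\delta$ than $e_3/2$. Comparison with $t=\frac12$ gives $R(a)\le2-\frac38$, and hence $\|a-a^\dagger\|\ge\frac14$.

If $x$ is interior, comparison with $t=\delta$ gives $R(a)\le2-3\delta/4$. Then $x_3\ge3\delta/4$ and $\tau=1+\frac12\sqrt{x_3}$, so that $1-a_2\ge\sqrt{x_3}/3\ge\sqrt\delta/4$. $\square$

**Remark 3.2.** No exponent independent of the dimensions exists if the criteria share their parameters. Let $p$ be even, $A:=[-1,1]^p$, $C:=[-2,2]^{p+1}$, $R:=0$, and consider the two criteria

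$$F_\pm(a,x):=x-(a_1,\dots,a_p,0)\pm(1,a_1,\dots,a_p).$$

The solutions are the points $(a_1-t,\ a_2-ta_1,\ \dots,\ -ta_p)$ with $|t|\le1$. The datum $0$ is fitted only by $a=0$, and the datum $-t^{p+1}e_{p+1}$ only by $(t,t^2,\dots,t^p)$. For these data, the error is at least $\delta^{1/(p+1)}$.

## 4. APPLICATION TO THE MARKOWITZ PORTFOLIO PROBLEM

The portfolio model of [9] has the unit simplex $C\subseteq\mathbb R^l$ as its constraint set. Its two criteria are

$$F_1(\mu,x)=-\mu,\qquad F_2(\Sigma,x)=(\Sigma+\Sigma^\top)x,$$

where $\mu$ contains the expected returns and $\Sigma$ is the covariance matrix.

The admissible set needs some care. The condition in [9] that $x^\top\Sigma x\ge\gamma>0$ for all $x$ fails at $x=0$. Its natural replacement $\Sigma\succeq\gamma I$ is not polyhedral. We therefore let $\Sigma$ range over a polytope $A_2$ of positive definite matrices, such as a small box of symmetric matrices around a positive definite estimate. The vector $\mu$ ranges over a polytope $A_1$. It is sensible to exclude multiples of $\mathbf 1$ from $A_1$, since for them every portfolio solves (1.1).

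**Theorem 4.1.** *Let $R_1$ and $R_2$ be polyhedral norms on the return vectors and on the matrices, respectively. Assume that the portfolio $z$ has a unique $R$-minimizing solution in $A_1\times A_2$. For every number $l$ of assets, the minimizers of (1.3) with $\kappa=\delta$ have error $O(\sqrt\delta)$ if $R=R_+$, and error $O(\delta)$ if $R=R_\infty$. The constants may depend on the problem.*

*Proof.* Each $F_i$ is Lipschitz continuous and affine in its own parameter. Hence Theorem 3.1 applies with $m=2$. $\square$

## 5. CONCLUSION

Under (A1)–(A4), the method of [9] converges at a Hölder rate whose exponent can be bounded in terms of the number of criteria alone. When the penalties are added, the best such exponent decays exponentially with that number. Neither strong monotonicity nor the choice of the regularization parameter prevents this decay, whereas taking the maximum of the penalties does. The exact base of the exponential in (1.4) remains open.
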